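# Asymptotically Flat Convex Functions in Banach Spaces: Constrained Optimization and Strict Convex Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Zălinescu described the real-valued continuous convex functions on a reflexive Banach space which attain their infimum on every nonempty closed convex set. We solve this problem for proper lower semicontinuous extended-real-valued convex functions on an arbitrary real Banach space. If such a function is not constant on its domain, it has the property exactly when two conditions hold. First, each level set has weakly compact sections by a family of parallel half-spaces. Second, in every recession direction the function becomes constant, and its final value does not vary along any open segment of the domain. It suffices to test attainment on closed hyperplanes and on closed convex sets of dimension at most two. For non-constant real-valued continuous convex functions, the property forces the space to be reflexive. We also characterize the proper closed convex subsets of a closed convex set $D$ which can be strictly separated from every disjoint closed convex subset of $D$.

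*Key words and phrases.* Constrained optimization, strict convex separation, slice-continuous set, recession cone, James' theorem.

## 1. Introduction and notations

We study two questions in a real Banach space $X$, which need not be reflexive. They ask for a description of

**(P1)** the proper lower semicontinuous convex functions $\Phi:X\to\mathbb R\cup\{+\infty\}$ which attain their infimum on every nonempty closed convex subset of $X$,

and of

**(P2)** the nonempty closed convex subsets $C$ of a given closed convex set $D\subset X$ which are strictly separated from every nonempty closed convex set $K\subset D\setminus C$, in the sense that $\sup_C f<\inf_K f$ for some continuous linear functional $f$.

For real-valued $\Phi$ and $D=X=\mathbb R^n$, the answers are given by the continuous sets of Gale and Klee [8]; see also [3]. Ernst, Théra and Zălinescu [7] passed to reflexive spaces by introducing *slice-continuous* sets. Their main theorem concerns a non-constant real-valued continuous convex function which has a minimizer on a reflexive space. Such a function solves (P1) if and only if its nonempty level sets are slice-continuous. They also settled (P2) for $D=X$ reflexive, and they reduced both problems to closed linear manifolds and two-dimensional convex sets.

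The reflexive theory was pursued in [6]. More recently, Phung [15] studied (P2), with $D=X$, in normed spaces. The necessary condition in [15, Theorem 9] requires one of three additional hypotheses, and the sufficient condition in [15, Theorem 10] requires reflexivity. We know of no earlier solution of (P1) for extended-real-valued functions, or in non-reflexive spaces.

Two difficulties appear in this generality.

**(D1)** Once the value $+\infty$ is allowed, the criterion of [7] is no longer necessary, even in $\mathbb R^2$. Example 1 solves (P1), yet none of its nonempty level sets is slice-continuous.

**(D2)** Weak compactness must now be deduced from attainment. James' theorem [9] and its one-sided versions [4, 12] concern bounded sets. Its versions for functions, due to Saint Raymond [17], Moors [11], and Pérez-Aros and Thibault [13], assume that many linear perturbations $\Phi-f$ have a minimizer. In (P1) the level sets may be unbounded, and $\Phi$ is not perturbed.

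We answer (D1) with *asymptotically flat* functions (Definition 1), and (D2) with *compactly positioned* sets (Definition 3). A function which is constant on its domain obviously solves (P1). Theorem 1 shows that any other proper lower semicontinuous convex function solves (P1) if and only if it is asymptotically flat and its nonempty level sets are compactly positioned. Reflexivity, finiteness, continuity and the existence of a minimizer are all removed from the hypotheses of [7, Theorem 1]. Moreover, the closed linear manifolds of arbitrary codimension in [7, Corollary 1] are replaced by closed hyperplanes, which sharpens that result in the reflexive case too. Theorem 2 gives the corresponding solution of (P2).

Section 2 derives necessary conditions from the two families of test sets. Section 3 turns these conditions into weak compactness. Theorems 1 and 2 are proved in Sections 4 and 5. Section 6 shows that neither family of test sets can be omitted.

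We write $X^*$ and $X^{**}$ for the dual and the bidual, $\mathbb B_X$ and $\mathbb B_{X^*}$ for the closed unit balls, and $\operatorname{gap}(S,T)=\inf\{\|x-y\|:x\in S,\ y\in T\}$. Two nonempty convex sets are strictly separated exactly when their gap is positive. A *planar set* is a nonempty closed convex set of dimension at most two.

The recession cone of a nonempty closed convex set $C$ is $C^\infty=\{w:C+\mathbb R_+w\subset C\}$. By the Hahn–Banach theorem,

$$
w\in C^\infty\iff \langle f,w\rangle\ge0\ \text{ for every } f\in X^* \text{ bounded below on } C. \tag{1}
$$

In particular, if $x_k\in C$ and $\rho_k\to+\infty$, every weak cluster point of $(x_k/\rho_k)$ lies in $C^\infty$.

Let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions $\Phi:X\to\mathbb R\cup\{+\infty\}$. For such a function, put $\operatorname{Dom}\Phi=\{\Phi<+\infty\}$ and $C_r=\{\Phi\le r\}$, $r\in\mathbb R$. On a nonempty set which misses $\operatorname{Dom}\Phi$, the infimum $+\infty$ is attained at every point. We use the following standard facts (see [18]).

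- The nonempty level sets have a common recession cone, denoted by $R_\Phi$.
- If $w\in R_\Phi$ and $x\in\operatorname{Dom}\Phi$, then $t\mapsto\Phi(x+tw)$ is nonincreasing on $\mathbb R_+$.
- $\Phi$ is continuous on the interior of its domain.

## 2. Necessary conditions

### 2.1. Behaviour along recession half-lines

For $\Phi\in\Gamma_0(X)$, $w\in R_\Phi$ and $x\in\operatorname{Dom}\Phi$, set

$$
\Phi_w(x):=\inf_{t\ge0}\Phi(x+tw)=\lim_{t\to+\infty}\Phi(x+tw).
$$

**Definition 1.** A function $\Phi\in\Gamma_0(X)$ is *asymptotically flat* if, for every $w\in R_\Phi\setminus\{0\}$:

- **(F1)** for each $x\in\operatorname{Dom}\Phi$, one has $\Phi(x+tw)=\Phi_w(x)$ for all large $t$;
- **(F2)** for all $x,y\in\operatorname{Dom}\Phi$, the function $\Phi_w$ is constant on the open segment $]x,y[$.

Under (F1), $\Phi_w$ is real-valued on $\operatorname{Dom}\Phi$, and it is convex as a pointwise limit of convex functions. If (F2) also holds, its value on $]x,y[$ is at most $(1-\tau)\Phi_w(x)+\tau\Phi_w(y)$ for every $\tau\in(0,1)$. Letting $\tau\to0$, we obtain

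$$
\Phi_w\big((1-s)x+sy\big)\le\Phi_w(x)\qquad\forall x,y\in\operatorname{Dom}\Phi,\ \forall s\in[0,1). \tag{2}
$$

The hyperbolic region in the next proof is borrowed from [7, Lemma 2].

**Lemma 1.** *If $\Phi\in\Gamma_0(X)$ attains its infimum on every planar set, then $\Phi$ is asymptotically flat.*

*Proof of Lemma 1:* Let $w\in R_\Phi\setminus\{0\}$. Attainment on the half-lines $x+\mathbb R_+w$ gives (F1).

Suppose that (F2) fails, so that $\Phi_w(a)<\Phi_w(b)=:r$ for two points $a,b$ of some segment $]x,y[$ with $x,y\in\operatorname{Dom}\Phi$. Exchanging $x$ and $y$ if necessary, we assume that $b\in\,]a,y[$, and we put $u:=y-b$. By convexity,

$$
r<\Phi_w(b+su)\le(1-s)r+s\Phi_w(y)\qquad\forall s\in(0,1]. \tag{3}
$$

The vectors $u$ and $w$ are linearly independent. Otherwise $b+\mathbb R_+w$ and $y+\mathbb R_+w$ would have a common tail, and $\Phi_w(y)$ would equal $r$. Hence

$$
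K(b,u,w):=\{b+su+tw:\ 0<s\le1,\ st\ge1\} \tag{4}
$$

is a planar set. By the first inequality in (3), $\Phi>r$ on this set. Letting $t\to+\infty$ and then $s\to0$, the second inequality shows that the infimum of $\Phi$ on it is $r$. This contradicts the hypothesis. $\square$

### 2.2. Two conditions on the level sets

**Definition 2.** A nonempty closed convex set $C$ is *regular from* a point $p\in X\setminus C$ if every $f\in X^*$ with $\langle f,p\rangle<\inf_Cf$ satisfies:

- **(R1)** $f$ attains its infimum on $C$;
- **(R2)** $\langle f,w\rangle>0$ for every $w\in C^\infty\setminus\{0\}$.

The first half of the following proof adapts an argument from [7, Lemma 5].

**Lemma 2.** *Let $\Phi\in\Gamma_0(X)$ be asymptotically flat and attain its infimum on every closed hyperplane. If $C_r\neq\emptyset$ and $r<\Phi(p)<+\infty$, then $C_r$ is regular from $p$.*

*Proof of Lemma 2:* Let $\langle f,p\rangle<\alpha:=\inf_{C_r}f$, and choose $x_k\in C_r$ with $\langle f,x_k\rangle\to\alpha$. Set

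$$
\tau_k:=\frac{\langle f,x_k\rangle-\alpha}{\langle f,x_k-p\rangle},\qquad y_k:=(1-\tau_k)x_k+\tau_kp. \tag{5}
$$

Then $\tau_k\in[0,1)$, $\tau_k\to0$, and $y_k$ lies in the hyperplane $H:=\{f=\alpha\}$. Since $\Phi(y_k)\le(1-\tau_k)r+\tau_k\Phi(p)$, we have $\inf_H\Phi\le r$. A minimizer of $\Phi$ on $H$ therefore belongs to $C_r$, which proves (R1).

Now let $w\in R_\Phi\setminus\{0\}$ and $x\in C_r$. Choose $s\in(0,1)$ so close to $1$ that $q:=(1-s)x+sp$ satisfies $\langle f,q\rangle<\alpha$. By (2), $\Phi_w(q)\le r$. By (F1), $q+tw\in C_r$ for some $t>0$. Thus $\langle f,q+tw\rangle\ge\alpha$, and $\langle f,w\rangle>0$. $\square$

## 3. Definition and properties of compactly positioned sets

**Definition 3.** A nonempty closed convex set $C$ is *compactly positioned* if there is $f_0\in X^*$ such that the section $\{x\in C:\langle f_0,x\rangle\le M\}$ is weakly compact for every $M\in\mathbb R$.

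The property passes to translates, positive multiples and nonempty closed convex subsets.

**Remark 1.** In a reflexive space, Definition 3 only requires bounded sections. This means that the barrier cone of $C$ has an interior point [15, Theorem 7], that is, $C$ is well-positioned in the sense of Adly, Ernst and Théra [1, Proposition 2.1]. Lemma 1 and Proposition 1 of [7] can thus be stated as follows. *A nonempty proper closed convex subset $C$ of a reflexive Banach space is slice-continuous if and only if it is compactly positioned and meets every half-line whose direction lies in $C^\infty\setminus\{0\}$.* We use this only to compare our theorems with those of [7].

Part (b) of the next lemma is a form of Dieudonné's theorem [5].

**Lemma 3.** *Let $C$ be compactly positioned.*

*(a) If $C^\infty=\{0\}$, then $C$ is weakly compact.*

*(b) If $K$ is a nonempty closed convex set with $C^\infty\cap K^\infty=\{0\}$ and $\operatorname{gap}(C,K)=0$, then $C\cap K\ne\emptyset$.*

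*(c) If $C$ has an interior point, then $X$ is reflexive.*

*Proof of Lemma 3:* Fix $c\in C$. Suppose that $x_k\in C$ and $\rho_k:=\langle f_0,x_k\rangle\to+\infty$. For large $k$, the points $(1-\rho_k^{-1})c+\rho_k^{-1}x_k$ lie in one section of $C$. Hence $(x_k/\rho_k)$ has a weak cluster point $w$. We have $w\in C^\infty$ and $\langle f_0,w\rangle=1$.

In case (a), it follows that $f_0$ is bounded above on $C$, so $C$ is one of its own sections.

In case (b), choose $x_k\in C$ and $y_k\in K$ with $\|x_k-y_k\|\to0$. If $\rho_k\to+\infty$, the vector $w$ above is also a weak cluster point of $(y_k/\rho_k)$. It then lies in $K^\infty$, which is impossible. So a subsequence of $(x_k)$ stays in one section, and any of its weak cluster points belongs to $C\cap K$.

In case (c), some section contains a closed ball, which is then weakly compact. $\square$

The main step towards Theorem 1 is the following criterion.

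**Proposition 1.** *A nonempty closed convex subset of a Banach space which is regular from some point is compactly positioned.*

For bounded sets, this is the one-sided James theorem of Cascales, Orihuela and Pérez [4] and Moors [12]. In reflexive spaces, non-attaining functionals on unbounded sets without half-lines were found in [2]. The general case needs two tools. The first is due to Phelps.

**Theorem** [14]. *Let $X$ be a Banach space and $Q\subset X^*$ a weak\* closed convex set. The points $f\in Q$ for which there is $w\in X\setminus\{0\}$ with $\langle f,w\rangle=\min_{e\in Q}\langle e,w\rangle$ are norm dense in the norm boundary of $Q$.*

The second is a localized form of James' theorem. Steps 1, 2 and 4 of its proof follow the construction of James [9], as arranged by Pryce [16]. Step 3 selects the size of the perturbation so that the infimum barely decreases.

**Lemma 4.** *Let $A\subset\mathbb B_X$, let $z\in X^{**}\setminus X$ belong to the weak\* closure of $A$, and put $d:=\operatorname{dist}(z,X)>0$. Let $u\in X^*$, $\alpha:=\inf_Au$, $y\in X$ and $\xi>0$. Then there is $v\in X^*$ which does not attain its infimum on $A$ and satisfies*

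$$
\langle v,y\rangle=\langle u,y\rangle,\qquad \inf_Av\ge\alpha-\xi,\qquad \|v-u\|\le\frac4d\big(\langle u,z\rangle-\alpha\big)+\xi .
$$

*Proof of Lemma 4:* Put $\theta:=d/2$ and $\varepsilon:=\langle u,z\rangle-\alpha\ge0$. Fix $\eta>0$ with $(4+2/\theta)\eta\le\xi$.

*Step 1.* If $F\subset X$ is a finite-dimensional subspace, the restriction of $z$ to $F^\perp$ has norm $\operatorname{dist}(z,F)>\theta$. Starting from $x_0:=y$, we can therefore choose alternately $h_n\in\mathbb B_{X^*}$ and $x_n\in A$, $n\ge1$, such that

$$
\langle h_n,x_k\rangle=0\ \ (0\le k<n),\qquad \langle h_n,z\rangle<-\theta,
$$

$$
\langle h_i,x_n\rangle<-\theta\ \ (1\le i\le n),\qquad \langle u,x_n\rangle<\alpha+\varepsilon+1/n .
$$

For an infinite set $N$ of positive integers, let

$$
L(N):=\Big\{h\in X^*:\ \langle h,x\rangle\le\limsup_{n\in N}\langle h_n,x\rangle\ \ \forall x\in X\Big\}.
$$

This is a nonempty subset of $\mathbb B_{X^*}$, and $L(N')\subset L(N)$ when $N'\setminus N$ is finite. If $\langle h_n,x\rangle$ converges along $N$, its limit equals $\langle h,x\rangle$ for every $h\in L(N)$. In particular, the elements of $L(N)$ vanish at every $x_k$, $k\ge0$.

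*Step 2.* Let $Y$ be the linear span of $u$ and the $h_n$. We claim that $N$ can be chosen so that, for every $e\in Y$, the number $\inf_A(e-h)$ is independent of $h\in L(N)$.

Fix $e\in Y$, an integer $j\ge1$ and an infinite set $N_0$. Put

$$
m:=\inf\{\langle e-h,x\rangle:h\in L(N_0),\ x\in A\},
$$

and choose $h'\in L(N_0)$ and $x\in A$ with $\langle e-h',x\rangle<m+1/j$. Take an infinite set $N_1\subset N_0$ along which $\langle h_n,x\rangle$ tends to its upper limit over $N_0$. Every $h\in L(N_1)$ satisfies $\langle h,x\rangle\ge\langle h',x\rangle$, and hence

$$
m\le\inf_A(e-h)<m+1/j .
$$

Repeat this successively for all pairs $(e,j)$, with $e$ in a countable dense subset of $Y$, and take a diagonal set $N$. The claim follows because $e\mapsto\inf_A(e-h)$ is $1$-Lipschitz.

Fix this $N$ and put $V_k:=\operatorname{conv}\{h_n:n\in N,\ n\ge k\}$. By homogeneity, for any $g_1,\dots,g_k\in V_1$ and $\lambda_1,\dots,\lambda_k>0$,

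$$
\inf_A\Big(u+\sum_{i\le k}\lambda_i(g_i-h)\Big)\ \text{ is independent of } h\in L(N). \tag{6}
$$

*Step 3.* Fix $\bar h\in L(N)$ and define

$$
\beta(s):=\sup_{g\in V_1}\inf_A\big(u+s(g-\bar h)\big),\qquad s\ge0.
$$

The function $\beta$ is Lipschitz, and $\beta(0)=\alpha$. For each fixed $g$, evaluation at $x_n$ with $n\to\infty$ shows that the infimum is at most $\alpha+\varepsilon-\theta s$. Consequently there is $\lambda_1$ such that

$$
0<\lambda_1\le(\varepsilon+\eta)/\theta,\qquad\beta(\lambda_1)=\alpha-\eta .
$$

*Step 4.* Put $\lambda_k:=\eta/k!$ for $k\ge2$. Then $\sum_{k\ge2}\lambda_k\le\eta$ and $\lambda_k^{-1}\sum_{i>k}\lambda_i\to0$. Put $\gamma:=\eta/(2\lambda_1)$, and choose $\varepsilon_k\in(0,\eta]$ with

$$
\sum_{k\ge1}\varepsilon_k(\lambda_k^{-1}+\lambda_{k+1}^{-1})\le\gamma .
$$

Select $g_k\in V_k$ inductively so that

$$
q_k:=\inf_A\Big(u+\sum_{i\le k}\lambda_i(g_i-\bar h)\Big)
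$$

is within $\varepsilon_k$ of its supremum over all choices of $g_k\in V_k$. Set $q_0:=\alpha$.

Let $h$ be a weak\* cluster point of $(g_k)$. Then $h\in L(N)$. Define

$$
v_0:=u,\qquad v_k:=u+\sum_{i\le k}\lambda_i(g_i-h),\qquad v:=\lim_kv_k .
$$

By (6), $\inf_Av_k=q_k$ and

$$
\inf_A\big(v_{k-1}+\lambda_k(g-h)\big)\le q_k+\varepsilon_k\qquad\forall g\in V_k .
$$

Take here $g=(\lambda_kg_k+\lambda_{k+1}g_{k+1})/(\lambda_k+\lambda_{k+1})$. The functional on the left becomes $(\lambda_{k+1}v_{k-1}+\lambda_kv_{k+1})/(\lambda_k+\lambda_{k+1})$, so

$$
\frac{\lambda_{k+1}q_{k-1}+\lambda_kq_{k+1}}{\lambda_k+\lambda_{k+1}}\le q_k+\varepsilon_k .
$$

In terms of $a_k:=(q_{k-1}-q_k)/\lambda_k$, this reads $a_{k+1}\ge a_k-\varepsilon_k(\lambda_k^{-1}+\lambda_{k+1}^{-1})$. Since $\alpha-2\eta\le q_1\le\alpha-\eta$, we have $a_1\ge2\gamma$. Thus $a_k\ge\gamma$ for all $k$, and $(q_k)$ decreases to $\inf_Av$.

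Suppose that $v$ attains its infimum at $x\in A$. Then $\langle v-v_{k-1},x\rangle\le q_k-q_{k-1}\le-\gamma\lambda_k$, whence

$$
\langle g_k-h,x\rangle\le-\gamma+2\lambda_k^{-1}\sum_{i>k}\lambda_i .
$$

The right-hand side tends to $-\gamma$. This is impossible, because $h$ is a weak\* cluster point of $(g_k)$.

Finally, $h$ and all the $g_k$ vanish at $y$, so $\langle v,y\rangle=\langle u,y\rangle$. Moreover, $\inf_Av\ge q_1-2\eta\ge\alpha-\xi$ and $\|v-u\|\le2\lambda_1+2\eta\le4\varepsilon/d+\xi$. $\square$

*Proof of Proposition 1:* After a translation, the set $C$ is regular from $0$. Put $\iota(f):=\inf_Cf$. The function $\iota:X^*\to\mathbb R\cup\{-\infty\}$ is concave, positively homogeneous and weak\* upper semicontinuous. It takes positive values because $0\notin C$. Conditions (R1) and (R2) hold whenever $\iota(f)>0$.

Let $\Omega$ be the norm interior of $\{\iota>-\infty\}$; it is invariant under multiplication by positive scalars. Set

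$$
Z:=\{g\in X^*\setminus\Omega:\ \iota(g)=1\}.
$$

Most of the proof consists in showing that $Z$ is empty.

*Step 1 [a bounded model of $C$ when $\Omega\neq\emptyset$].* Since $\iota$ is continuous on $\Omega$, there are $f_1\in X^*$ and $\rho,b>0$ such that $\iota\ge-b$ on $f_1+\rho\mathbb B_{X^*}$. That is, $\langle f_1,x\rangle\ge\rho\|x\|-b$ on $C$. Take $f_2$ with $\iota(f_2)=1$ and put $f_0:=(f_1+bf_2)/\rho$. Then $\langle f_0,x\rangle\ge\|x\|$ on $C$.

As in [11, 13], we use a projective map to obtain a bounded set:

$$
Tx:=\frac{x}{1+\langle f_0,x\rangle},\qquad A:=T(C)\subset\mathbb B_X .
$$

For $e\in X^*$, $a\in\mathbb R$ and $x\in C$, we have

$$
\langle e+af_0,Tx\rangle-a=\frac{\langle e,x\rangle-a}{1+\langle f_0,x\rangle}. \tag{7}
$$

We shall use the following fact twice.

**(N)** *If $v\in X^*$ and $a:=\inf_Av$ is positive and not attained, then $e:=v-af_0$ satisfies $\iota(e)>a$ and $e\notin\Omega$.*

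Indeed, (7) gives $\langle e,x\rangle>a$ for every $x\in C$. Hence $\iota(e)>0$, and (R1) yields $\iota(e)>a$. Choose $x_k\in C$ along which the quotient in (7) tends to $0$. Its numerator is at least $\iota(e)-a>0$. Therefore $\langle f_0,x_k\rangle\to+\infty$ and $\langle e,x_k\rangle/\langle f_0,x_k\rangle\to0$. It follows that $\iota(e-\tau f_0)=-\infty$ for every $\tau>0$, so $e\notin\Omega$.

*Step 2 [if $g\in Z$, $0<\alpha<1$ and $\kappa>0$, there is $f$ with $\|f-g\|<\kappa$ and $\iota(f)=\alpha$].* The set $Q:=\{\iota\ge\alpha\}$ is convex and weak\* closed. Its interior lies in $\Omega$, so $g$ belongs to its norm boundary. Phelps' theorem gives $f\in Q$ with $\|f-g\|<\kappa$, and $w\in X\setminus\{0\}$ such that $\langle f,w\rangle\le\langle e,w\rangle$ for all $e\in Q$.

Suppose that $\iota(f)>\alpha$. Then $tf\in Q$ for all $t$ near $1$, so $\langle f,w\rangle=0$. Whenever $\iota(e)>-\infty$, we have $f+te\in Q$ for small $t>0$, so $\langle e,w\rangle\ge0$. By (1), $w\in C^\infty$. This contradicts (R2).

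*Step 3 [if $g\in Z$, $0<\eta<1/3$ and $\delta>0$, there is $e\notin\Omega$ with $\|e-g\|<\delta$ and $1-3\eta\le\iota(e)\le1-\eta$].* Put $\alpha:=1-2\eta$. If $\Omega=\emptyset$, Step 2 gives the assertion. Assume that $\Omega\ne\emptyset$ and use the notation of Step 1.

Since $g\notin\Omega$, there are functionals $e_k$, unbounded below on $C$, with $\|e_k-g\|\le1/k$. Choose $x_k\in C$ with $\langle e_k,x_k\rangle\le0$. Then

$$
1\le\langle g,x_k\rangle\le\|x_k\|/k\le\langle f_0,x_k\rangle/k .
$$

A weak\* cluster point $z\in X^{**}$ of $(Tx_k)$ therefore satisfies

$$
\|z\|\le1,\qquad\langle f_0,z\rangle=1,\qquad\langle g,z\rangle=0 .
$$

If $z$ belonged to $X$, it would lie in $C^\infty\setminus\{0\}$, contrary to (R2) for $g$. Hence $d:=\operatorname{dist}(z,X)>0$.

Choose $\kappa>0$ with $\kappa(1+4/d)<\delta/2$, and take $f$ as in Step 2. By (R1), $\langle f,y\rangle=\alpha$ for some $y\in C$. Put $u:=f+\alpha f_0$. By (7) and the properties of $z$,

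$$
\inf_Au=\langle u,Ty\rangle=\alpha,\qquad \langle u,z\rangle-\alpha=\langle f-g,z\rangle\le\kappa .
$$

Now choose $\xi>0$ with

$$
\xi(1+\langle f_0,y\rangle)\le\eta,\qquad\xi(1+\|f_0\|)<\delta/2,
$$

and let $v$ be given by Lemma 4. Since $\langle v,Ty\rangle=\langle u,Ty\rangle$, the number $a:=\inf_Av$ lies in $[\alpha-\xi,\alpha]$. In particular, $a\ge1-3\eta>0$. By (N), the functional $e:=v-af_0$ lies outside $\Omega$, and $\iota(e)>1-3\eta$. Furthermore,

$$
\iota(e)\le\langle e,y\rangle=\alpha+(\alpha-a)\langle f_0,y\rangle\le1-\eta,
$$

and

$$
\|e-g\|\le\|v-u\|+(\alpha-a)\|f_0\|+\|f-g\|\le\frac{4\kappa}d+\xi+\xi\|f_0\|+\kappa<\delta .
$$

*Step 4 [$Z=\emptyset$].* By upper semicontinuity of $\iota$, the set $Z$ is a $G_\delta$ in the Banach space $X^*$, hence a Baire space. For each integer $n\ge1$ with $C\cap n\mathbb B_X\ne\emptyset$, let

$$
\iota_n(f):=\inf_{C\cap n\mathbb B_X}f .
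$$

This function is $n$-Lipschitz, so $Z_n:=\{g\in Z:\iota_n(g)=1\}$ is closed in $Z$. By (R1), the sets $Z_n$ cover $Z$.

Suppose that $Z\neq\emptyset$. Then some $Z_n$ is a neighbourhood in $Z$ of some point $g$. For sufficiently small $\eta\in(0,1/3)$, the conditions

$$
e\notin\Omega,\qquad\|e-g\|\le\eta,\qquad1-3\eta\le\iota(e)\le1
$$

thus imply $e/\iota(e)\in Z_n$, and hence $\iota_n(e)=\iota(e)$. Apply Step 3 with $\delta=\eta/n$. The resulting functional satisfies

$$
1-\eta\ge\iota(e)=\iota_n(e)\ge\iota_n(g)-n\|e-g\|>1-\eta,
$$

a contradiction.

*Step 5 [conclusion].* By Step 4 and homogeneity, $\{\iota>0\}\subset\Omega$. In particular, Step 1 applies. By (N), every functional whose infimum on $A$ is positive attains that infimum.

We have $\inf_Af_0>0$, since $\langle f_0,x\rangle\ge\operatorname{dist}(0,C)>0$ on $C$. Lemma 4, applied with $u=f_0$, $y=0$ and $\xi<\inf_Af_0$, now shows that the weak\* closure of $A$ is contained in $X$. So $A$ is relatively weakly compact. For $M\ge0$, the closed convex set $\{x\in C:\langle f_0,x\rangle\le M\}$ lies in $[1,1+M]\cdot A$. It is therefore weakly compact. $\square$

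## 4. The main result

**Theorem 1.** *Let $X$ be a real Banach space, and let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be a proper lower semicontinuous convex function which is not constant on its domain. The following statements are equivalent:*

*(a) $\Phi$ attains its infimum on every nonempty closed convex subset of $X$;*

*(b) $\Phi$ attains its infimum on every closed hyperplane and on every planar set;*

*(c) $\Phi$ is asymptotically flat, and its nonempty level sets are compactly positioned.*

*Proof of Theorem 1:* The implication (a) $\Rightarrow$ (b) is obvious.

(b) $\Rightarrow$ (c). By Lemma 1, $\Phi$ is asymptotically flat. Choose $x_0,p\in\operatorname{Dom}\Phi$ and $r$ with $\Phi(x_0)<r<\Phi(p)$. By Lemma 2 and Proposition 1, $C_r$ is compactly positioned. So is every nonempty $C_s$ with $s\le r$. For $s>r$, convexity gives

$$
(1-\lambda)x_0+\lambda C_s\subset C_r,\qquad\text{where }\ \lambda:=\frac{r-\Phi(x_0)}{s-\Phi(x_0)}\in(0,1).
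$$

Hence $C_s$ is compactly positioned too.

(c) $\Rightarrow$ (a). Let $K$ be a nonempty closed convex set. We may assume that $K\cap C_r\neq\emptyset$ for some $r$. The recession cone of $K\cap C_r$ is $K^\infty\cap R_\Phi$.

If this cone is $\{0\}$, then $K\cap C_r$ is weakly compact by Lemma 3(a). The weakly lower semicontinuous function $\Phi$ has a minimizer on it, and this point minimizes $\Phi$ on $K$.

Otherwise, fix a nonzero $w\in K^\infty\cap R_\Phi$. Take $x_k\in K\cap\operatorname{Dom}\Phi$ with $\Phi(x_k)\to\inf_K\Phi$; this infimum is not yet known to be finite. Choose $\lambda_k>0$ with

$$
\sum_k\lambda_k=1,\qquad\sum_k\lambda_k\big(\|x_k\|+|\Phi(x_k)|\big)<+\infty,
$$

and set

$$
z:=\sum_i\lambda_ix_i,\qquad z_k:=\frac1{1-\lambda_k}\sum_{i\ne k}\lambda_ix_i .
$$

Each of these points is the limit of its normalized partial sums. These sums lie in $K$, and $\Phi$ is bounded above along them by convexity. Since $K$ is closed and $\Phi$ is lower semicontinuous, $z$ and all the $z_k$ belong to $K\cap\operatorname{Dom}\Phi$.

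As $z=\lambda_kx_k+(1-\lambda_k)z_k$, inequality (2) gives

$$
\Phi_w(z)\le\Phi_w(x_k)\le\Phi(x_k)\qquad\forall k .
$$

By (F1), there is $t\ge0$ with $\Phi(z+tw)=\Phi_w(z)\le\inf_K\Phi$. The point $z+tw$ lies in $K$, so it is a minimizer. $\square$

### 4.1. Real-valued and extended-real-valued functions

We first recover [7, Theorem 1], with reflexivity now part of the conclusion.

**Corollary 1.** *Let $X$ be a Banach space, and let $\Phi\in\Gamma_0(X)$ be non-constant on its domain.*

*(i) If $\Phi$ solves (P1) and $\operatorname{Dom}\Phi$ has an interior point, then $X$ is reflexive.*

*(ii) If $\Phi$ is real-valued, then it solves (P1) if and only if $X$ is reflexive, $\Phi$ has a minimizer on $X$, and all its nonempty level sets are slice-continuous.*

*Proof of Corollary 1:* (i) The function $\Phi$ has a point of continuity in its domain, so some level set has an interior point. Apply Theorem 1 and Lemma 3(c).

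(ii) By (i), both sides of the equivalence imply that $X$ is reflexive and that $\operatorname{argmin}_X\Phi\neq\emptyset$. We therefore assume these two facts.

Any two points of $X$ lie in a common open segment. Thus (F2) says that $\Phi_w$ is constant on $X$. The constant must be $\inf_X\Phi$, because $\inf_X\Phi\le\Phi_w\le\Phi$. Hence $\Phi$ is asymptotically flat exactly when every half-line with direction in $R_\Phi\setminus\{0\}$ meets $\operatorname{argmin}_X\Phi$, or equivalently every nonempty level set. The level sets are proper subsets of $X$, since $\Phi$ is convex and non-constant. Theorem 1 and Remark 1 complete the proof. $\square$

When the domain is not the whole space, $\Phi_w$ may take different values on different faces of it. This is the source of difficulty (D1).

**Example 1.** Define $\Phi$ on $\mathbb R^2$ by

$$
\Phi(s,t):=\max\{0,\,1-\sqrt{st}\}\quad\text{if }s,t\ge0,\qquad\Phi(s,t):=+\infty\quad\text{otherwise}.
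$$

Its nonempty level sets lie in $\mathbb R_+^2$, so they are compactly positioned, and $R_\Phi=\mathbb R^2_+$.

If both coordinates of $w$ are positive, then $\Phi_w=0$. If $w=(0,1)$, then $\Phi_w=0$ where $s>0$ and $\Phi_w=1$ where $s=0$; every open segment of the quadrant lies in one of these two parts. The case $w=(1,0)$ is symmetric. In all cases the limit is reached after a finite time. Thus $\Phi$ solves (P1).

However, the nonempty level sets are hyperbolic regions or the whole quadrant, and none of them is slice-continuous. Moreover, $\Phi$ is bounded on the half-line $\{0\}\times\mathbb R_+$, which misses $\operatorname{argmin}\Phi$. So the half-line condition of [7, Proposition 4] is not necessary either.

**Example 2.** Let $Y$ be any nonzero Banach space, and let $W\subset Y$ be a weakly compact convex set with more than one point. On $X=Y\times\mathbb R$, put $\Phi(y,t):=\max\{0,\|y\|-t\}$ for $(y,t)\in W\times\mathbb R_+$, and $\Phi:=+\infty$ elsewhere. The domain is compactly positioned, $R_\Phi=\{0\}\times\mathbb R_+$, and $\Phi$ eventually vanishes on every upward half-line of its domain. Hence (P1) has solutions with unbounded level sets, non-constant on their domain, in non-reflexive spaces.

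## 5. Strict separation of convex sets

In [7], the separation theorem is deduced from the optimization theorem through the distance function to $C$. By Corollary 1, the distance to a proper closed convex set never solves (P1) in a non-reflexive space. We therefore apply Proposition 1 directly.

**Theorem 2.** *Let $C\subsetneq D$ be nonempty closed convex subsets of a real Banach space $X$. The following statements are equivalent:*

*(a) $C$ is strictly separated from every nonempty closed convex set $K\subset D\setminus C$;*

*(b) the same holds whenever $K$ is, in addition, either planar or the intersection of $D$ with a closed hyperplane;*

*(c) $C$ is compactly positioned, and it meets $x+\mathbb R_+w$ for all $x\in D$ and $w\in C^\infty\setminus\{0\}$.*

*Proof of Theorem 2:* Clearly (a) implies (b).

(b) $\Rightarrow$ (c). Fix $c\in C$. Let $x\in D$ and $w\in C^\infty\setminus\{0\}$; note that $w\in D^\infty$. Put $c_s:=c+s(x-c)$ and

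$$
S:=\{s\in[0,1]:(c_s+\mathbb R_+w)\cap C\ne\emptyset\}.
$$

Then $0\in S$. Let $\sigma:=\sup S$. The half-line $c_\sigma+\mathbb R_+w$ lies in $D$ and has zero gap with $C$. By (b), it meets $C$. Thus $c_\sigma+tw\in C$ for all large $t$.

Suppose that $\sigma<1$. Then $u:=x-c_\sigma$ is not a multiple of $w$, since $1\notin S$. The planar set $K(c_\sigma,u,w)$ defined in (4) lies in $D$, and it misses $C$ by the definition of $\sigma$. Taking $s$ small and $t$ large in (4) shows that its gap with $C$ is zero. This contradicts (b). Hence $\sigma=1$, and $x+\mathbb R_+w$ meets $C$.

Now choose $p\in D\setminus C$. By Proposition 1, it remains to show that $C$ is regular from $p$. Let $\langle f,p\rangle<\alpha:=\inf_Cf$. For each $w\in C^\infty\setminus\{0\}$, the half-line $p+\mathbb R_+w$ meets $C$, and (R2) follows.

Take $x_k\in C$ with $\langle f,x_k\rangle\to\alpha$, and define $\tau_k$ and $y_k$ by (5). Then $y_k\in D\cap\{f=\alpha\}$. Since $(1-\tau_k)x_k+\tau_kc\in C$, we have

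$$
\operatorname{dist}(y_k,C)\le\tau_k\|p-c\|\to0 .
$$

By (b), the set $D\cap\{f=\alpha\}$ meets $C$. This is (R1).

(c) $\Rightarrow$ (a). Let $K\subset D\setminus C$ be nonempty, closed and convex. A nonzero vector of $C^\infty\cap K^\infty$ would give a half-line in $K$ which meets $C$. So $C^\infty\cap K^\infty=\{0\}$, and Lemma 3(b) yields $\operatorname{gap}(C,K)>0$. $\square$

**Corollary 2.** *A nonempty proper closed convex subset $C$ of a Banach space $X$ is strictly separated from every disjoint nonempty closed convex set if and only if either $C$ is weakly compact, or $X$ is reflexive and $C$ is slice-continuous.*

*Proof of Corollary 2:* Take $D=X$ in Theorem 2. Each alternative implies (c), the second by Remark 1.

Conversely, assume (c). If $C^\infty=\{0\}$, then $C$ is weakly compact by Lemma 3(a). Otherwise, for a nonzero $w\in C^\infty$, we have $X=\bigcup_{n\ge1}(C-nw)$. By Baire's theorem, $C$ has an interior point. Then $X$ is reflexive by Lemma 3(c), and $C$ is slice-continuous by Remark 1. $\square$

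## 6. Sharpness of the dimension reduction

When there is no recession direction, hyperplanes alone are sufficient.

**Corollary 3.** *Let $X$ be a Banach space, and let $\Phi\in\Gamma_0(X)$ be non-constant on its domain, with $R_\Phi=\{0\}$. Then $\Phi$ attains its infimum on every closed hyperplane if and only if all its level sets are weakly compact.*

*Proof of Corollary 3:* The intersection of a level set with a planar set is closed, convex and finite-dimensional, and it contains no half-line. It is therefore compact, so $\Phi$ attains its infimum on every planar set. Asymptotic flatness holds vacuously. The conclusion follows from Theorem 1 and Lemma 3(a). $\square$

For $\Phi=\|\cdot\|$, Corollary 3 is James' characterization of reflexivity.

In general, both families in Theorem 1(b) are needed, even for continuous functions on a Hilbert space.

- The function $(s,t)\mapsto|s|$ on $\mathbb R^2$ attains its infimum on every nonempty closed convex set of dimension at most one, and thus on every hyperplane. It does not attain it on $\{s>0,\ st\ge1\}$.
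- The function $x\mapsto\sum_n|x_n|/n$ on $\ell_2$, which appears in [7], is a continuous norm. It therefore attains its infimum on every nonempty finite-dimensional closed convex set. Its level set $C_1$ is unbounded and contains no half-line. By Corollary 3, attainment fails on some closed hyperplane.

Finally, completeness cannot be dropped from Theorem 1. James [10] constructed an incomplete normed space on which every continuous linear functional attains its norm. The norm of that space satisfies (b). It does not satisfy (c), because the closed unit ball is not weakly compact.

## References

[1] S. Adly, E. Ernst and M. Théra, *Stability of non-coercive variational inequalities*, Commun. Contemp. Math. **4** (2002), 145–160.

[2] S. Adly, E. Ernst and M. Théra, *On the closedness of the algebraic difference of closed convex sets*, J. Math. Pures Appl. **82** (2003), 1219–1249.

[3] A. Auslender and P. Coutat, *On closed convex sets without boundary rays and asymptotes*, Set-Valued Anal. **2** (1994), 19–33.

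[4] B. Cascales, J. Orihuela and A. Pérez, *One-sided James' compactness theorem*, J. Math. Anal. Appl. **445** (2017), 1267–1283.

[5] J. Dieudonné, *Sur la séparation des ensembles convexes*, Math. Ann. **163** (1966), 1–3.

[6] E. Ernst and M. Théra, *Slice-continuous sets in reflexive Banach spaces: some complements*, Set-Valued Anal. **16** (2008).

[7] E. Ernst, M. Théra and C. Zălinescu, *Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation*, J. Funct. Anal. **223** (2005), 179–203. Statement numbers refer to LACO research report 2004-03, Université de Limoges.

[8] D. Gale and V. Klee, *Continuous convex sets*, Math. Scand. **7** (1959), 379–391.

[9] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[10] R. C. James, *A counterexample for a sup theorem in normed spaces*, Israel J. Math. **9** (1971), 511–512.

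[11] W. B. Moors, *Weak compactness of sublevel sets*, Proc. Amer. Math. Soc. **145** (2017), 3377–3379.

[12] W. B. Moors, *On a one-sided James' theorem*, J. Math. Anal. Appl. **449** (2017), 528–530.

[13] P. Pérez-Aros and L. Thibault, *Weak compactness of sublevel sets in complete locally convex spaces*, arXiv:1801.07378.

[14] R. R. Phelps, *Weak\* support points of convex sets in $E^*$*, Israel J. Math. **2** (1964), 177–182.

[15] H. T. Phung, *Separation of convex sets via barrier cones*, arXiv:2003.11254.

[16] J. D. Pryce, *Weak compactness in locally convex spaces*, Proc. Amer. Math. Soc. **17** (1966), 148–155.

[17] J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10** (2013), 927–940.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
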